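# What a Delay Buys in Adaptive Learning of Time-Varying Parameters: Sharp Limits for Time-Invariant Rate Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

Yuan and Zhou recently showed that an adaptive estimator can learn linearly time-varying parameters exactly by feeding back a filtered, delayed difference of its own estimates. This paper determines how far their design can be improved by any stable scalar time-invariant rate filter, and how much of the improvement requires a delay. We consider scalar gains, square regressors of dimension at least three, and a persistent-excitation class wide enough to contain certain rotating regressors. A design is measured by its guaranteed learning rate $b$ on this class and by its worst-case divergence exponent $\sigma$ when the regressor is only bounded in norm. For fixed gains and $b\to0$, the least possible $\sigma$ is found with its exact constant for every filter order. It is asymptotically $b$ for first-order filters and for the tuning in Yuan and Zhou's existence proof, $0.2071\,b$ for second-order filters, and about $0.3264\,b/m$ for large order $m$. When delays are allowed it is $0.6528\,b/\log(1/b)$. Delays therefore outperform every fixed finite order, by exactly one logarithm. We also prove that, under a vanishing bound on the filter gain, the unfiltered delayed difference is asymptotically the fastest filter in the class.

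## 1. Introduction

The conventional adaptive estimator for constant parameters offers two guarantees. Its errors converge exponentially under persistent excitation (PE) (Morgan and Narendra, 1977), and they remain bounded when excitation is lost. For the underlying gradient flow, the worst-case decay rate under PE is known up to a dimension-dependent factor (Chitour et al., 2020).

A standard way to follow drifting parameters is to insert a filter into the update law (Benveniste, 1987; Lindbom et al., 2001). Passivity is retained when the resulting adaptation filter is positive real (Landau et al., 2024), but exact learning of ramps needs a double integrator, which is not positive real. Wu et al. (2025) and Van Scoy and Bianchin (2025) bound the convergence rate of optimization algorithms that track a moving optimum exactly. Those bounds concern strongly convex costs in discrete time and do not address loss of excitation.

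Yuan and Zhou (2026) estimate the parameter rate by passing $[\hat\theta(t)-\hat\theta(t-h)]/h$ through a first-order filter with time constant $\tau$. They prove exponential stability under a small-gain condition, with an error bound proportional to the second derivative of the parameter. Their result raises two questions. Their existence proof works for every $h$ and takes no advantage of the delay, so it is unclear what the delay contributes. Also, their condition is checked for a given regressor, and the learner can diverge when the regressor changes (see Section 4). It is unclear how much of this risk a better filter could remove.

We answer both questions for stable scalar time-invariant rate filters with scalar gains, under Assumption 1 below. There are three results, whose asymptotic statements are for fixed gains.

1. For every finite order $m$, we find the least ratio of divergence exponent to learning rate $b$ as $b\to0$ (Theorem 1).
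2. With arbitrary delays, the least divergence exponent is asymptotic to $2c\,b/\log(1/b)$, where $c=1-\sin\varphi$ and $\cos\varphi=\varphi$. The lower bound is uniform in the gains (Theorem 2).
3. If the filter gain is at most $\delta$ and $\delta\to0$, the best learning rate is asymptotic to $m\delta$ for order $m$, and to $\frac12\delta\log(1/\delta)$ in general. The latter is attained by the delayed difference with $\tau=0$ (Theorem 3).

We know of no earlier bounds for these trade-offs. Several tools are classical. Lemma 1 combines the usual passivity argument with the time-invariant description of adaptation under sinusoidal regressors (Glover, 1977; Bayard, 2000). The finite-order part of Theorem 3 follows the argument of the Erdős–Lax inequality and its rational versions (Lax, 1944; Li et al., 1995), and its extremal filter uses the Laguerre shift (Mäkilä and Partington, 1999). The main new steps are a growth bound forced by PE (Lemma 3), its conversion into a phase bound (Lemma 4), and the extremal filters (14)–(15).

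Section 2 formulates the problem and Section 3 proves the results. Section 4 evaluates specific designs, and Section 5 concludes.

*Notation.* We write $\mathbb C_a=\{s:\operatorname{Re}s>a\}$, $\mathbf e_i$ for the coordinate vectors, and $\|D\|_\infty=\sup_{\mathbb C_0}|D|$. A function is *positive on* $\mathbb C_a$ if it is analytic there with strictly positive real part. If such a function $g$ is real at a real point $s_0>a$, the Schwarz lemma gives

$$
\frac1\Lambda\le\frac{|g(s)|}{g(s_0)}\le\Lambda,\qquad 
\Lambda=\frac{|s+s_0-2a|^2}{(s_0-a)(\operatorname{Re}s-a)}. \tag{1}
$$

## 2. Problem and Objective Statement

Consider the system $\dot x=f(x,u,t)+\Phi(t)\theta(t)$, where $x,\theta\in\mathbb R^p$, $p\ge3$, and $f,\Phi$ are known. We study the learners

$$
\begin{aligned}
\dot{\hat x}&=f(x,u,t)+\Phi\hat\theta-k(\hat x-x),\\
\dot{\hat\theta}&=-\gamma\Phi^\top(\hat x-x)+\hat v,\\
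\hat v(t)&=(\eta*\hat\theta)(t)=\int_{[0,\infty)}\hat\theta(t-r)\,\eta(dr),
\end{aligned} \tag{2}
$$

where $k,\gamma>0$ and $\eta$ is a real measure with Laplace transform $D(s)$. Put $\|\eta\|_b=\int e^{br}|\eta|(dr)$. We call $D$ a *rate filter* if $\|\eta\|_b<\infty$ for some $b>0$ and

$$
D(0)=0,\qquad D'(0)=1. \tag{3}
$$

Condition (3) says that the filter differentiates ramps exactly. Let $\mathcal D_\infty$ be the set of all rate filters, which allows arbitrary discrete and distributed delays. Let $\mathcal D_m$ consist of the rational ones of degree at most $m$. The filter of Yuan and Zhou is

$$
D(s)=\frac{1-e^{-sh}}{h(\tau s+1)}. \tag{4}
$$

The errors $e_x=\hat x-x$ and $e_\theta=\hat\theta-\theta$ satisfy

$$
\dot e_x=-ke_x+\Phi e_\theta,\qquad 
\dot e_\theta=-\gamma\Phi^\top e_x+\eta*e_\theta+w, \tag{5}
$$

where $w=\eta*\theta-\dot\theta$. If $\|\ddot\theta\|\le\bar d$ on $\mathbb R$, then (3) and Taylor's formula give $\|w\|\le\frac12\bar d\int r^2|\eta|(dr)$.

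**Assumption 1.** The constants $T,\mu,L>0$ satisfy $\mu\le T/4$ and $LT\ge2\pi$. The design class $\mathcal R$ consists of all $L$-Lipschitz regressors with

$$
\|\Phi(t)\|\le1,\qquad \int_t^{t+T}\Phi^\top\Phi\,dr\succeq\mu I_p,\qquad t\ge0.
$$

The two inequalities on the constants place the rotating regressors of Lemma 3 in $\mathcal R$. They hold for the constants $T=2$, $\mu=3/8$, $L=\pi$ of Yuan and Zhou's example.

Let $z=(e_x,e_\theta)$ solve (5) with $w=0$ and $e_\theta=0$ for $t<0$. Let $\chi(\Phi)$ be the largest value of $\limsup_{t\to\infty}t^{-1}\log\|z(t)\|$ over $z(0)$. The *learning rate* and the *divergence exponent* of a filter are

$$
\beta(D)=-\sup_{\Phi\in\mathcal R}\chi(\Phi),\qquad
\sigma(D)=\sup\{\chi(\Phi):\Phi\text{ continuous},\ \|\Phi(t)\|\le1\}.
$$

For $1\le m\le\infty$, our objective is to determine the behavior of

$$
\begin{aligned}
\sigma_m(b)&=\inf\{\sigma(D):D\in\mathcal D_m,\ \beta(D)\ge b\},\\
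\beta_m(\delta)&=\sup\{\beta(D):D\in\mathcal D_m,\ \|D\|_\infty\le\delta\}
\end{aligned}
$$

as $b,\delta\to0$. This is the regime of Yuan and Zhou's existence proof, in which $\tau\to\infty$. The quantity $\|D\|_\infty$ is the unweighted gain of the delay subsystem in their small-gain test. A smaller $\delta$ therefore certifies more regressors.

## 3. Main Results

The answers involve $\ell(b)=\log\frac1{bT}$ and the constants

$$
c=\max_{y>0}\frac{2\arctan y-\pi/2}{y},\qquad
\alpha_m=\sup_{y>1}\frac1y\tan\frac{2\arctan y-\pi/2}{m}. \tag{6}
$$

At the maximizer $y_\infty\approx2.264$ of the first expression, $\varphi=2\arctan y_\infty-\pi/2$ satisfies $\cos\varphi=\varphi$, and $c=1-\sin\varphi\approx0.3264$. Moreover, $\alpha_m$ decreases in $m$, with $\alpha_1=1/2$, $\alpha_2=3-2\sqrt2$ and $m\alpha_m\to c$.

### 3.1 Frequency-domain description

Define

$$
H(s)=\frac1{s-D(s)},\qquad Z(s)=s+k+\gamma H(s),\qquad F=\frac1Z .
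$$

If $\mathsf h$ is the impulse response of $H$, the solutions used to define $\chi$ satisfy

$$
e_\theta=\mathsf h\,e_\theta(0)-\gamma\,\mathsf h*(\Phi^\top e_x). \tag{7}
$$

For $\Phi\equiv I_p\in\mathcal R$ and $e_\theta(0)=0$, the transform of $e_x$ is $F(s)e_x(0)$. Thus $\beta(D)\ge b>0$ implies that $F$ continues analytically to $\mathbb C_{-b}$. By (3), $F$ vanishes at least to second order at the origin.

**Lemma 1.** *For $a>0$, we have $\sigma(D)\le a$ if and only if $Z$ is positive on $\mathbb C_a$. In particular, $\sigma(D)\le a$ whenever $s-D(s)$ is positive on $\mathbb C_a$.*

*Proof.* Suppose that $Z$ is not positive on $\mathbb C_a$. Being meromorphic and nonconstant, it has negative real part on an open subset of $\mathbb C_a$. Choose a line $\operatorname{Im}s=\omega\ne0$ that meets this subset and contains no pole in $\mathbb C_a$. Since $D$ is bounded, $\operatorname{Re}Z\to\infty$ to the right along this line. Hence $\operatorname{Re}Z(a_1+j\omega)=0$ for some $a_1>a$. Take

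$$
\Phi(t)=\operatorname{diag}\left(\begin{bmatrix}\cos\omega t&\sin\omega t\\0&0\end{bmatrix},I_{p-2}\right), \tag{8}
$$

with $e_x(0)=\mathbf e_1$ and $e_\theta(0)=0$. By (7), the first component of $e_x$ has transform

$$
\Big[s+k+\tfrac\gamma2\big(H(s+j\omega)+H(s-j\omega)\big)\Big]^{-1}.
$$

This has a pole at $a_1$, so $\chi(\Phi)\ge a_1>a$.

Conversely, let $Z$ be positive on $\mathbb C_a$ and fix $a_1>a$. Both $H(s+a_1)$ and $sH(s+a_1)-1$ are analytic and $O(1/(1+|s|))$ on the closed right half-plane. Therefore $\mathsf h_1=e^{-a_1t}\mathsf h$ and its derivative lie in $L_2$, and $\mathsf h_1$ is bounded. Also,

$$
\kappa=\inf_\omega\operatorname{Re}Z(a_1+j\omega)\in(0,k+a_1].
$$

Put $\xi=e^{-a_1t}e_x$ and integrate the derivative of $\frac12\|\xi\|^2$. Using (7), Parseval's identity and $\|\Phi^\top\xi\|\le\|\xi\|$, we obtain

$$
\tfrac12\|\xi(t)\|^2+\kappa\|\xi\|_{L_2(0,t)}^2
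\le\tfrac12\|e_x(0)\|^2+\|\mathsf h_1\|_{L_2}\|e_\theta(0)\|\,\|\xi\|_{L_2(0,t)}.
$$

So $\xi$ is bounded and in $L_2$. By (7) and Cauchy–Schwarz, $e^{-a_1t}e_\theta$ is also bounded. Thus $\sigma(D)\le a_1$ for every $a_1>a$. ∎

**Lemma 2.** *There are $M,\lambda>0$, depending only on $k,\gamma,\mathcal R$, such that $\beta(D)\ge b$ whenever $0<b\le\lambda/2$ and $\|\eta\|_b\le\lambda/(4M)$.*

*Proof.* For $\eta=0$ and $w=0$, the function $V=\gamma\|e_x\|^2+\|e_\theta\|^2$ satisfies $\dot V=-2k\gamma\|e_x\|^2$. If $V$ is constant on a window of length $T$, then $e_x=0$, $e_\theta$ is constant and $\Phi e_\theta=0$ there. PE then forces $z=0$.

The bounded, $L$-Lipschitz, exciting regressors on one window form a compact set by the Arzelà–Ascoli theorem. Hence $V$ contracts uniformly over windows, and the transition matrix is bounded by $Me^{-\lambda(t-r)}$ uniformly on $\mathcal R$.

For general $\eta$, put $N(t)=\sup_{r\le t}e^{br}\|z(r)\|$. Variation of constants gives

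$$
N(t)\le M\|z(0)\|+\frac{M\|\eta\|_b}{\lambda-b}N(t),
$$

so $N(t)\le2M\|z(0)\|$. ∎

A filter with long delays can be very large in the left half-plane. The next lemma shows that convergence throughout $\mathcal R$ limits this growth, whatever the gains.

**Lemma 3.** *Under Assumption 1, suppose that $0<b\le1/T$, $\beta(D)\ge b$ and $\sigma(D)\le b/2$. For each $\epsilon\in(0,\frac12)$ there is $C_\epsilon$, depending only on $\epsilon$, such that*

$$
|F(s)|\le\frac{C_\epsilon}{bT}\,F(b)\Big(1+\frac{|s|}b\Big)^4,\qquad -(1-\epsilon)b\le\operatorname{Re}s\le b. \tag{9}
$$

*Proof.* *Step 1: Test regressors.* Let $\nu\in[4\pi/(3T),2\pi/T]$ and $\Omega=\nu(\mathbf e_3\mathbf e_2^\top-\mathbf e_2\mathbf e_3^\top)$. Put $q_1=\mathbf e_2$ and $q_2=(\mathbf e_1+\mathbf e_2)/\sqrt2$. For $i=1,2$ and $\rho\ge0$, consider

$$
\Phi(t)=Ae^{\Omega t},\qquad A=(I+\rho q_iq_i^\top)^{-1/2}.
$$

Then $\|\Phi\|\le1$ and $\|\dot\Phi\|\le\nu\le L$. Moreover, $\Phi^\top\Phi\succeq I-q(t)q(t)^\top$, where $q(t)=e^{-\Omega t}q_i$. The period $2\pi/\nu$ lies in $[T,3T/2]$, and the mean of $qq^\top$ over a period is at most $I/2$. So the integral of $qq^\top$ over a window of length $T$ is at most $\frac34TI$. Thus $\Phi\in\mathcal R$.

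*Step 2: An omitted half-line.* Take $e_x(0)=q_i$ and $e_\theta(0)=0$. By (7) and the Sherman–Morrison formula, the transform of $q_i^\top e_x$ is

$$
q_i^\top\big[(s+k)I+\gamma AH(sI-\Omega)A\big]^{-1}q_i
=\frac{(1+\rho)F_i(s)}{1+\rho(s+k)F_i(s)}, \tag{10}
$$

where

$$
F_1(s)=\frac12\sum_\pm\frac1{s+k+\gamma H(s\pm j\nu)},\qquad F_2=\frac{F+F_1}2 .
$$

For every $\rho\ge0$, the function (10) continues analytically to $\mathbb C_{-b}$. Hence $(s+k)F_i$ is analytic there and takes no negative real value. It tends to $1$ as $s\to+\infty$, so by the open mapping theorem it also omits $0$.

Consequently $k\ge b$, and $\sqrt{(s+k)F_i}$ is positive on $\mathbb C_{-b}$. On the strip in (9) we have $(b+k)/|s+k|\le2/\epsilon$. Applying (1) with $s_0=b$ gives

$$
|F_i(s)|\le C_\epsilon F_i(b)(1+|s|/b)^4 .
$$

Since $F=2F_2-F_1$, it remains to choose $\nu$ so that $F_1(b)\le CF(b)/(bT)$ with an absolute constant $C$.

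*Step 3: Choice of frequency.* The function $b+k+\gamma H$ is positive on $\mathbb C_{b/2}$. Indeed, its real part is at least $\operatorname{Re}Z>0$ for $b/2<\operatorname{Re}s\le b$, and the minimum principle covers $\mathbb C_b$. Its reciprocal $Y$ satisfies $Y(b)=F(b)$ and $\operatorname{Re}Y(b+j\nu)=F_1(b)$.

Apply the Poisson formula on $\mathbb C_b$ at the point $b+1/T$. The permitted interval of frequencies has a fixed positive harmonic measure, so some permitted $\nu$ satisfies $\operatorname{Re}Y(b+j\nu)\le CY(b+1/T)$. Finally, (1) gives $Y(b+1/T)\le8Y(b)/(bT)$. ∎

**Lemma 4.** *Let $a\in\mathbb R$ and $0<W\le b$. Let $g$ be analytic near the strip $|\operatorname{Re}s-a|\le W$ and real on the real axis. On the right half $a\le\operatorname{Re}s\le a+W$, suppose that $g$ has no zeros and that $R(s)=g(2a-s)/g(s)$ grows at most polynomially. If $|R(a+W+j\omega)|\le N(1+|\omega|/b)^n$ for all $\omega$, where $n\ge0$, then*

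$$
\operatorname{Re}\frac{g'}{g}(a+j\omega)\ge-\frac{\log N+2n}{2W},\qquad|\omega|\le b. \tag{11}
$$

*Proof.* For $0\le\xi\le W$, the function

$$
v(\xi,\omega)=\log|R(a+\xi+j\omega)|-\frac\xi W\log N-n\,\frac{\sin(\xi/b)}{\sin(W/b)}\cosh\frac\omega b
$$

is subharmonic and at most $O(\log(2+|\omega|))$. It vanishes at $\xi=0$, where $2a-s=\bar s$. It is nonpositive at $\xi=W$, because $\log(1+|t|)\le\cosh t$.

The Phragmén–Lindelöf principle gives $v\le0$, and hence $\partial_\xi v(0,\omega)\le0$. At $\xi=0$ we have $\partial_\xi\log|R|=-2\operatorname{Re}(g'/g)$. Now use $b\sin(W/b)\ge W\sin1$ and $\cosh1<2\sin1$. ∎

### 3.2 Filters of finite order

**Theorem 1.** *Under Assumption 1, let $m<\infty$. For all $k,\gamma,b>0$,*

$$
\sigma_m(b)\ge\frac{\alpha_{m+2}}{1-\alpha_{m+2}}\,b .
$$

*For fixed $k,\gamma>0$,*

$$
\lim_{b\to0}\frac{\sigma_m(b)}b=\frac{\alpha_m}{1-\alpha_m}.
$$

*Proof.* *Step 1: Phase count.* Let $\beta(D)\ge b$ and $a>\max\{\sigma(D),0\}$. Since $\alpha_m$ decreases in $m$, we may assume that $D$ has degree exactly $m$. Write $s-D=E/Q$, with $E,Q$ monic and coprime of degrees $m+1$ and $m$. Then

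$$
F=E/P,\qquad P=(s+k)E+\gamma Q,
$$

with no cancellation. The $m+2$ roots of $P$ have real parts at most $-b$. By Lemma 1, the roots of $E$ lie strictly to the left of $\operatorname{Re}s=a$, and $\operatorname{Re}F>0$ on that line.

Fix $y>0$, put $\alpha=a/(a+b)$, and move from $a-jay$ to $a+jay$. The total change of $\arg F$ is less than $\pi$. The double zero at the origin contributes $4\arctan y$, and all other zeros contribute positively. Each pole subtracts the angle that the segment subtends at it, which is at most $2\arctan(\alpha y)$. Hence

$$
2\arctan y-(m+2)\arctan(\alpha y)<\pi/2. \tag{12}
$$

By (6), $\alpha\ge\alpha_{m+2}$. This proves the first assertion.

*Step 2: Two poles stay away from the origin.* Let $a\le1$ and $\zeta=s-a$. As a polynomial in $\zeta$, $E=\zeta^{m+1}+c_1\zeta^m+c_2\zeta^{m-1}+\cdots$ is Hurwitz, so $c_1,c_2\ge0$. Write $P=\zeta^{m+2}+p_1\zeta^{m+1}+p_2\zeta^m+\cdots$. Then

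$$
p_1=k+a+c_1\ge k,\qquad 
p_2=(k+a)c_1+c_2+\gamma\ge\min\Big\{k,\frac\gamma{k+1}\Big\}\,p_1 .
$$

If $m+1$ roots of $P$ satisfied $|\zeta|\le r_0$, Vieta's formulas would give

$$
p_2\le(m+1)r_0p_1+2(m+1)^2r_0^2 .
$$

This is impossible for a sufficiently small $r_0=r_0(k,\gamma,m)>0$. Therefore

$$
\text{at least two roots of }P\text{ satisfy }|s-a|>r_0. \tag{13}
$$

Suppose that $\liminf_{b\to0}\sigma_m(b)/b<A$, and take $a=Ab$ along a corresponding sequence. The two roots in (13) subtend angles that tend to zero. In the limit, (12) holds with $m$ in place of $m+2$ and with a weak inequality. Hence $A/(1+A)\ge\alpha_m$.

*Step 3: Extremal filters.* Let $m\ge2$ and

$$
B(\zeta)=\Big(\frac{1-\alpha_m\zeta}{1+\alpha_m\zeta}\Big)^m,\qquad 
\psi(y)=2\arctan y-m\arctan(\alpha_my).
$$

The supremum defining $\alpha_m$ is attained at some $y_m>1$. There $\psi(y_m)=\pi/2$ and $\psi'(y_m)=0$. Define

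$$
G(\zeta)=\frac{(1+\zeta)^2\big[(1-\zeta)^2+(1+\zeta)^2B(\zeta)\big]}{(\zeta^2+y_m^2)^2}. \tag{14}
$$

On the imaginary axis,

$$
G(jy)=\frac{(1+y^2)^2\,\big(1+e^{2j\psi(y)}\big)}{(y^2-y_m^2)^2}.
$$

The singularities at $\pm jy_m$ are thus removable, and $\operatorname{Re}G(jy)\ge0$. Since $G$ is bounded and analytic on $\mathbb C_0$, we have $\operatorname{Re}G\ge0$ there.

Near $-1$, $G(\zeta)$ is a positive multiple of $(1+\zeta)^2$ plus higher-order terms. So for every $\kappa>1$ close enough to $1$,

$$
G'(-\kappa)<0,\qquad G(-\kappa)<\kappa|G'(-\kappa)|.
$$

Set

$$
D_1(s)=\frac{G(\kappa s-\kappa)-G(-\kappa)}{\kappa\,G'(-\kappa)}. \tag{15}
$$

Then $D_1$ satisfies (3), and $\operatorname{Re}D_1<1$ on $\mathbb C_1$. It is proper, has degree at most $m$, and its only pole is $-b_*$, where $b_*=1/(\kappa\alpha_m)-1>0$. For $m=1$, the filter $D_1=s/(s+1)$ has the same properties with $b_*=1$.

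Now rescale by putting $D_a(s)=aD_1(s/a)$, with measure $\eta_a$. Lemma 1 and a change of variable give

$$
\sigma(D_a)\le a,\qquad \|\eta_a\|_b=a\|\eta_1\|_{b/a}. \tag{16}
$$

Fix $0<b'<b_*$ and take $a=b/b'$. Then $\|\eta_a\|_b\to0$ as $b\to0$, so Lemma 2 gives $\beta(D_a)\ge b$ for small $b$. Thus $\limsup\sigma_m(b)/b\le1/b'$. Let $b'\to b_*$ and then $\kappa\to1$. ∎

### 3.3 Filters with delays

**Theorem 2.** *Under Assumption 1, for each $\epsilon\in(0,\frac12)$ there is $C_\epsilon$, depending only on $\epsilon$, such that for all $k,\gamma>0$ and $0<b\le1/T$,*

$$
\sigma_\infty(b)\ge\frac{2c\,(1-\epsilon)\,b}{\ell(b)+C_\epsilon}. \tag{17}
$$

*For fixed $k,\gamma>0$,*

$$
\lim_{b\to0}\frac{\ell(b)\,\sigma_\infty(b)}b=2c\approx0.6528 .
$$

*The limit is approached by filters with one discrete delay and a distributed delay over the same interval.*

*Proof.* *Step 1: Lower bound.* Let $\beta(D)\ge b$. If $\sigma(D)\ge b/8$, the required bound holds once $C_\epsilon\ge16c$. Otherwise take any $a$ with $\max\{\sigma(D),0\}<a\le b/8$.

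We apply Lemma 4 to $g(s)=F(s)/s^2$, which is analytic on $\mathbb C_{-b}$, with $W=(1-\epsilon)b-a$. By Lemma 1, $F$ is positive on a half-plane strictly larger than $\mathbb C_a$. So $g$ has no zeros on the right half of the strip, and (1) and (9) show that $R$ grows at most polynomially there.

On the right edge $s=(1-\epsilon)b+j\omega$, we have $|s|\le2|2a-s|$. Inequality (1) on $\mathbb C_a$ gives

$$
|F(s)|\ge C^{-1}F(b)(1+|\omega|/b)^{-2}
$$

with $C$ absolute. Together with (9), this allows $N=C_\epsilon/(bT)$ and $n=6$. The factor $F(b)$ cancels, which makes the estimate independent of the gains.

Since $\frac d{d\omega}\arg g(a+j\omega)=\operatorname{Re}(g'/g)$, we may integrate (11) over $0\le\omega\le ay_\infty\le b$. After enlarging $C_\epsilon$, this yields

$$
\frac\pi2>\arg F(a+jay_\infty)\ge2\arctan y_\infty-\frac{ay_\infty\,(\ell(b)+C_\epsilon)}{2\,[(1-\epsilon)b-a]} .
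$$

By (6), this is equivalent to $a(\ell(b)+C_\epsilon+2c)>2c(1-\epsilon)b$. Letting $a$ decrease to $\max\{\sigma(D),0\}$ proves (17).

*Step 2: Construction.* In (14), use

$$
B(\zeta)=e^{-2c\zeta},\qquad \psi(y)=2\arctan y-cy,
$$

and replace $y_m$ by $y_\infty$. Again $\psi(y_\infty)=\pi/2$ and $\psi'(y_\infty)=0$. As before, $D_1$ in (15) satisfies (3), and $\operatorname{Re}D_1<1$ on $\mathbb C_1$.

Now $G$ is entire. The function $e^{c\zeta}(G(\zeta)-1-e^{-2c\zeta})$ has exponential type at most $c$ and is square integrable on the imaginary axis. By the Paley–Wiener theorem, $G$ is the transform of point masses at $0$ and $2c$ plus an $L_2$ density on $[0,2c]$. Hence $\eta_1$ has the stated form and is supported on $[0,2c\kappa]$.

Take $a=2c\kappa b/\ell(b)$. By (16), $\sigma(D_a)\le a$ and

$$
\|\eta_a\|_b\le a\|\eta_1\|_0\,e^{\ell(b)}=\frac{2c\kappa\|\eta_1\|_0}{T\ell(b)}\longrightarrow0 .
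$$

Lemma 2 gives $\beta(D_a)\ge b$ for small $b$. Letting $\kappa\to1$ completes the proof. ∎

### 3.4 The fastest filter under a small-gain constraint

**Theorem 3.** *Under Assumption 1, for fixed $k,\gamma>0$ and $m<\infty$,*

$$
\lim_{\delta\to0}\frac{\beta_m(\delta)}\delta=m,\qquad 
\lim_{\delta\to0}\frac{\beta_\infty(\delta)}{\delta\,\ell(\delta)}=\frac12 .
$$

*The second limit is attained by $\hat v(t)=[\hat\theta(t)-\hat\theta(t-h)]/h$ with $h=2/\delta$.*

*Proof.* *Step 1: Constructions.* The filter

$$
D_1(s)=\frac12\Big[1-\Big(\frac{m-s}{m+s}\Big)^m\Big]
$$

satisfies (3), has $\|D_1\|_\infty\le1$, and has its only pole at $-m$. Its rescaling $D_\delta$ has gain at most $\delta$. For each $0<b'<m$, Lemma 2 gives $\beta(D_\delta)\ge b'\delta$ when $\delta$ is small.

The delayed difference has gain $\delta$ and $\|\eta\|_b=\frac\delta2(1+e^{2b/\delta})$. For $b=\frac12(1-\epsilon)\delta\ell(\delta)$ this is $O(\delta^\epsilon)$, so Lemma 2 applies again.

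*Step 2: Upper bound for finite order.* Let $\|D\|_\infty\le\delta$ and $\beta(D)\ge b>0$. Lemma 1 gives $\sigma(D)\le\delta$. Put $\Delta=s^2+ks+\gamma$ and $S=(s+k)/\Delta$. Direct calculation shows that

$$
J:=\frac D{1-SD}=\frac{\Delta\,(s-\Delta F)}\gamma. \tag{18}
$$

Thus $J$ continues analytically to $\mathbb C_{-b}$, with $J(0)=0$ and $J'(0)=1$. For small $\delta$,

$$
|J|\le\delta':=\frac{\delta}{1-\delta\|S\|_\infty}\quad\text{on }\operatorname{Re}s\ge0 .
$$

If $D\in\mathcal D_m$, then $\delta'-J$ is rational. Its zeros $z_i$ are nonzero and satisfy $\operatorname{Re}z_i\le0$, by the maximum principle. Its poles $s_i$ are among the roots of $P$, counted with multiplicity. Taking its logarithmic derivative at $0$ and using (13) with $a=2\delta$, we obtain

$$
\frac1{\delta'}=\sum_i\operatorname{Re}\frac1{z_i}-\sum_i\operatorname{Re}\frac1{s_i}\le\frac mb+O(1).
$$

Hence $b\le m\delta(1+O(\delta))$.

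*Step 3: Upper bound in general.* Suppose that $\beta(D)\ge b=A\delta\ell(\delta)$ for a fixed $A>0$ along a sequence $\delta\to0$. Eventually $\delta\le b/2$ and $bT\le1$, so Lemma 3 applies. Below, $C$ may depend on $k,\gamma,T,\epsilon$.

From $F=(s-D)/(\Delta-(s+k)D)$ we get $F(b)\le Cb$. Then (9) and (18) give $|J(s)|\le C(1+|s|/b)^8$ on the strip in (9). The function

$$
g(s)=\delta'-J(s)+\epsilon(s+\delta)
$$

satisfies $\operatorname{Re}g\ge\epsilon(\operatorname{Re}s+\delta)$ for $\operatorname{Re}s\ge0$. Lemma 4 therefore applies with $a=0$, $W=(1-\epsilon)b$, $N=C/(bT)$ and $n=8$. At $\omega=0$ it gives

$$
\frac{1-\epsilon}{\delta'+\epsilon\delta}\le\frac{\ell(b)+C}{2(1-\epsilon)b}.
$$

Since $\ell(b)\le\ell(\delta)$, the limit is $A\le(1+\epsilon)/[2(1-\epsilon)^2]$. Let $\epsilon\to0$. ∎

*Remark 1.* The constructed filters retain an error bound governed by the second derivative. Under the hypotheses of Lemma 2 and with a bounded estimate history, variation of constants gives

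$$
\limsup_{t\to\infty}\|z(t)\|\le\frac M\lambda\,\bar d\int r^2|\eta|(dr).
$$

For a fixed prototype $D_1$, the bound for $D_a$ is $O(\bar d/a)$. Its constant for (15) grows as $\kappa\to1$.

*Remark 2.* The divergent regressors (8) are smooth and persistently exciting, though their constants may differ from those of $\mathcal R$. The proof of Lemma 1 therefore shows that $\sigma(D)$ is unchanged if it is defined using only such regressors. The lower bounds thus also measure the cost of misjudging the excitation constants.

## 4. Numerical Studies

The values in this section come from evaluating the formulas above. No simulations are used.

### 4.1 A change of regressor

Yuan and Zhou use $p=2$, $k=10$, $\gamma=150$, $h=0.55$ and $\tau=1.1$. Lemma 1 holds unchanged for $p=2$. At $s=0.4+j\pi/2$,

$$
D(s)\approx0.627+0.018j,\qquad \operatorname{Re}Z(s)\approx-3.4 .
$$

Hence the regressor (8) with $\omega=\pi/2$ gives $\chi(\Phi)>0.4$.

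This regressor has the same norm bound as theirs and half their derivative bound. Its excitation integral over two seconds is $I_2$, compared with their $\frac38I_2$. The divergence is consistent with their theorem, whose small-gain condition depends on the particular regressor.

### 4.2 Comparison of filters

Consider first (4) with $h$ fixed and $\tau\to\infty$. Since $\|D\|_\infty\le1/\tau$, we have $\sigma\le1/\tau$. Also $\tau^{-1}Z(s/\tau)\to\gamma(s+1)/s^2$, whose real part is negative somewhere on each line $\operatorname{Re}s=a\in(0,1)$. Hence $\tau\sigma\to1$.

For $b=(1-\epsilon)/\tau$ we have $\|\eta\|_b=O(1/\tau)$, so Lemma 2 applies. By Hurwitz's theorem, $F$ has a pole asymptotic to $-1/\tau$. Thus $\tau\beta\to1$, and this tuning is asymptotically no better than a delay-free first-order filter.

With $\tau=0$, the prototype $D_1=1-e^{-s}$ makes $s-D_1$ positive on $\mathbb C_{a_0}$, where $a_0=1+e^{-a_0}\approx1.278$. Rescaling as in Theorem 2 gives $\sigma\le a_0b/\ell(b)$ at learning rate at least $b$, for small $b$.

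Two discrete delays come close to the optimum. The function $G(\zeta)=(1-2^{-(\zeta+1)/2})^2$ has nonnegative real part on $\mathbb C_0$ and a double zero at $-1$ with positive leading coefficient. Using it in (15) gives constants arbitrarily close to $\log2$.

**Table 1.** Leading-order divergence exponent at learning rate $b\to0$, for fixed gains.

| Rate filter | Divergence exponent |
|---|---|
| Filter (4), $h$ fixed, $\tau\to\infty$ | $b$ |
| Best filter of order 1 | $b$ |
| Best filter of order 2 | $0.2071\,b$ |
| Best filter of large fixed order $m$ | about $0.3264\,b/m$ |
| One discrete delay, $\tau=0$ | at most $1.279\,b/\ell(b)$ |
| Two discrete delays | at most $0.694\,b/\ell(b)$ |
| Best filter in $\mathcal D_\infty$ | $0.6528\,b/\ell(b)$ |

## 5. Conclusion

For the learners (2) under Assumption 1, we have found the exact asymptotic trade-off between learning rate and worst-case divergence, for every filter order and for arbitrary delays. Delays gain one logarithmic factor over every fixed finite order, and no filter in the class gains more. Under a vanishing gain bound, the delayed difference of Yuan and Zhou is asymptotically optimal once its first-order filter is removed.

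The exact constants concern fixed scalar gains and slow learning. The results do not cover time-varying or nonlinear rate estimators, or learners that store past regressors. The exact trade-off at moderate learning rates remains open.
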